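\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathbb E[\mathcal R_T]}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\bF}{\bm F}
\newcommand{\bx}{\bm x}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WF}{\texttt{WF-UCB}}
\newcommand{\WFM}{\texttt{WF-UCB-M}}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}

\title{\bfseries Allocating Resources with Censored Feedback:\\ Instance-Optimal Regret and a Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

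\begin{document}
\maketitle

\begin{abstract}
We study a learner who repeatedly divides a budget among $K$ arms. An arm succeeds when it is active and its share reaches a random threshold, which is revealed only in that case. For exponential thresholds, the known bounds are $\Omega(K^{2/3}T^{1/3})$ and, given a known positive lower bound on every optimal share, $\widetilde{\mathcal O}(K^{3/2}\sqrt T)$. We prove that the minimax regret is $\widetilde\Theta(KT^{1/3})$, and that it is no larger over the nonparametric class of all thresholds with non-increasing hazard rate. This follows from a result about individual instances: an explicit quantity determines the local minimax regret of every instance with diminishing returns whose success probabilities are bounded away from one. One algorithm, \WF, attains it up to a factor $K\,\mathrm{polylog}(KT)$, with no parametric model and no condition on the optimum. For unknown budgets, the cube-root rate survives i.i.d.\ variation, while budgets taking $m$ values in adversarial order have minimax regret $\widetilde\Theta(K\min\{m^{2/3}T^{1/3},\sqrt T\})$. For arbitrary mixtures of exponentials, a variant restores the rate $KT^{1/3}$ for every budget sequence, and has polylogarithmic regret at all but $K$ constant budgets.
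\end{abstract}

\section{Introduction}
We consider the repeated division of a resource among tasks whose requirements are random and unknown. A platform divides a user's attention among advertisements, an examiner divides time among questions, and a server divides computation among jobs. A task that succeeds shows how much it needed. A task that fails does not show whether a larger share would have helped.

Montanari, Fiegel, Pla, Saha and Perchet~\cite{MFPSP} formalized this problem and found three regret rates in it. Uniform thresholds force regret $\sqrt{KT}$. Exponential thresholds force $K^{2/3}T^{1/3}$, if their rates may vanish with $T$. Their algorithm has regret $\widetilde{\mathcal O}(K^{3/2}\sqrt T)$, and polylogarithmic regret under strong concavity. Both upper bounds require a known one-parameter family of thresholds and a known number $b>0$ below every coordinate of the optimal allocation, and their constants diverge as $b\to0$.

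These results do not say which rate is the true one, even for exponential thresholds, or what property of an instance decides it. We answer both questions under diminishing returns.

\subsection{Related Works}
Resource allocation with binary outcomes has been studied for capped linear success curves~\cite{LCS,DC} and for deterministic thresholds~\cite{Verma}. Bachoc et al.~\cite{Bachoc} treat known curves with unknown multipliers. They prove a worst-case rate $\widetilde\Theta(K\sqrt T)$, using a construction with paired arms that we also use, and polylogarithmic bounds for curves with infinite slope at zero. Fontaine et al.~\cite{FMP} adapt to the curvature of unknown concave returns, but observe gradients with bounded noise. Here the gradient is a probability density, and no such observation is available. General reductions for monotone stochastic problems give $\sqrt T$ regret under semi-bandit feedback~\cite{AGNZ,HG,ZN} and, for finite supports, under censored feedback~\cite{AGNZ}.

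Greedy allocation with optimistic estimates from censored data goes back to the dark pool problem~\cite{Ganchev}, and the algorithm \texttt{MG-UCB} of~\cite{MFPSP} uses water-filling to handle unknown budgets. Our index is a sequential, censored version of the multiscale confidence bands for monotone functions~\cite{Dumbgen}.

Cube-root rates are classical for monotone densities~\cite{Rao}. The closest decision-theoretic result is the sample complexity $\widetilde\Theta(\varepsilon^{-3/2})$ for setting one price under an increasing hazard rate, from uncensored i.i.d.\ data~\cite{HMR}. The balance between curvature and noise behind our exponent is the same as there. Our complexity measure is a form of the Bernstein condition~\cite{BM}, and our notion of instance optimality is in the spirit of~\cite{CL,ZCDL}. That the order of contexts matters under one-sided feedback is known from auctions and feedback graphs~\cite{HWZ,WHZ}.

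\subsection{Contributions}
In Section~\ref{sec:model}, we define the \emph{complexity} $\Gamma_T(\bF)$ of an instance. It measures how much the outcomes of a nearly optimal allocation can differ from those of the optimal one.

In Section~\ref{sec:lower}, we prove two \emph{lower bounds}. The first is a local bound of order $\Gamma_T(\bF)$, valid even without censoring. The second is $\Omega(KT^{1/3})$ for exponential thresholds. For $T\ge K^3$ and $K\ge3$ it holds on a fixed compact parameter set, so the interior-optimum assumption cannot be dropped from the polylogarithmic bound of~\cite{MFPSP} with constants uniform over instances.

In Section~\ref{sec:algo}, we give the \emph{algorithm} \WF, whose regret is $\widetilde{\mathcal O}(K\,\Gamma_{T/K}(\bF))$ on every concave instance. Its only inputs are $K$ and $T$. The bound becomes $KT^{1/3}$ for non-increasing hazard rates, and $\sqrt{KT}$ for the uniform thresholds of~\cite{MFPSP}. Both are optimal in $K$ and $T$.

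In Section~\ref{sec:unknown}, we determine the minimax regret for \emph{unknown budgets}. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Thresholds & Constant or i.i.d.\ budgets & $m$ budget values & Arbitrary budgets\\
\midrule
Exponential, or any mixture of these & $KT^{1/3}$ & $KT^{1/3}$ & $KT^{1/3}$\\
Non-increasing hazard rate & $KT^{1/3}$ & $K\min\{m^{2/3}T^{1/3},\sqrt T\}$ & $K\sqrt T$\\
Non-increasing density & $K\sqrt T$ & $K\sqrt T$ & $K\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors, with arbitrary unknown activation probabilities.}\label{tab}
\end{table}

\section{The Known Budget Model}\label{sec:model}
There are $K\ge2$ arms, $T\ge2$ rounds and a budget $B>0$. In round $t$ the learner chooses $\bx_t\in\mathbb R_+^K$ with $\sum_ix_{t,i}\le B$. Arm $i$ is active with probability $p_i$ and has a threshold with distribution function $G_i$. Let $Z_{t,i}$ be the threshold if the arm is active, and $+\infty$ otherwise. These variables are independent across arms and rounds. The arm yields reward $1$ if $Z_{t,i}\le x_{t,i}$, and $Z_{t,i}$ is then revealed. Otherwise the learner sees only a failure.

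The instance is thus described by the \emph{success curves} $F_i=p_iG_i$. Write $\bF=(F_i)_{i\le K}$ and $\Phi(\bx)=\sum_iF_i(x_i)$, and let $\OPT(B)$ be the maximum of $\Phi$ under the budget. The regret is
\[
\mathcal R_T=\sum_{t=1}^Tr_t,\qquad r_t=\OPT(B)-\Phi(\bx_t).
\]
We put $\Lambda=\log(2KT)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only, and $|\cdot|$ of a subset of $\mathbb R$ is its length.

\paragraph{Classes of curves.}
Let $\cC$ be the set of continuous, concave, non-decreasing $F:\mathbb R_+\to[0,1]$ with $F(0)=0$. Throughout, $\bF\in\cC^K$. The right derivative $f$ of such a curve is non-increasing, and $f(z)\le F(z)/z\le1/z$. We use three subclasses.
\begin{itemize}[itemsep=1pt]
\item For $\kappa\in(0,1]$, the class $\cC_\kappa$ of \emph{$\kappa$-exp-concave} curves is defined by
\begin{equation}\label{eq:exp}
1/f(z')\ \ge\ 1/f(z)+\kappa(z'-z)\qquad(0\le z<z'),
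\end{equation}
with $1/0=\infty$ and $1/\infty=0$. For smooth curves this reads $-F''\ge\kappa(F')^2$.
\item $\cD$ consists of the curves $pG$ where $G$ has a non-increasing hazard rate.
\item $\cM$ consists of the curves $\int(1-e^{-\lambda z})\,\mu(d\lambda)$, where $\mu$ is a measure on $(0,\infty)$ of mass at most $1$.
\end{itemize}
We have $\cM\subset\cD\subset\cC_1$ (Appendix~\ref{app:prelim}). The class $\cM$ contains the exponential and Lomax laws, and the Weibull and Gamma laws of shape at most $1$, with any activation probability. Only the restriction of a curve to $[0,B]$ affects the problem, so \eqref{eq:exp} is needed only there. It therefore also covers strongly concave curves with bounded slope, and the power curves of~\cite{Bachoc}.

\paragraph{Water-filling.}
Let $V_1,\dots,V_K$ be non-increasing functions on $(0,\infty)$ with $0\le V_i(z)\le1/z$. Their \emph{price} at budget $B$ is the least $\nu\ge0$ with $\sum_i|\{V_i>\nu\}|\le B$. Water-filling gives $|\{V_i>\nu\}|$ to arm $i$ and spreads the rest over the sets $\{V_i=\nu\}$, in order of $i$. The resulting allocation is non-decreasing in $B$ and satisfies
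\begin{equation}\label{eq:wf}
\textstyle\sum_ix_i=B,\qquad V_i\ge\nu\text{ on }(0,x_i),\qquad V_i\le\nu\text{ on }(x_i,\infty),\qquad \nu x_i\le1,\qquad \nu\le K/B .
\end{equation}
Applied to the densities $f_i$, it gives an optimal allocation $\bx^*$ and a price $\nu^*$.

\paragraph{Complexity of an instance.}
For $\bx\ge0$ with $\sum_ix_i=B$, let
\[
\Delta(\bx)=\Phi(\bx^*)-\Phi(\bx),\qquad d(\bx)=\sum_i|F_i(x_i)-F_i(x_i^*)|.
\]
Thus $d(\bx)$ is the expected number of arms whose outcomes under $\bx$ and $\bx^*$ differ. For real $n>0$, define
\begin{equation}\label{eq:Gamma}
\Gamma_n(\bF)=\min\big\{\gamma\ge1:\ d(\bx)\le\gamma\Delta(\bx)+\gamma^2/n\ \text{ for all such }\bx\big\}.
\end{equation}
This quantity is non-decreasing in $n$.

\begin{lemma}\label{lem:Gamma}
\textup{(i)} Always, $\Gamma_n\le1+\sqrt{2n\,\OPT(B)}$.
\textup{(ii)} If $\bF\in\cC_\kappa^K$, then $\Gamma_n\le1+(2Kn/\kappa)^{1/3}$.
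\textup{(iii)} If $F_i(z)=p_iz/B$ on $[0,B]$ and the two largest $p_i$ differ by $\delta>0$, then $\Gamma_n\le2/\delta$.
\end{lemma}
The proof is in Appendix~\ref{app:prelim}. Part (ii) is the source of the exponent $1/3$. Overshooting the optimum by a probability mass $u$ costs at least $\kappa u^2/2$, and $n$ samples measure that mass with error $\sqrt{u/n}$. These balance at a loss of order $\kappa^{-1/3}n^{-2/3}$.

\section{Regret Lower Bounds}\label{sec:lower}
Let $\mathcal N_T(\bF)$ be the set of $\bF'\in\cC^K$ with $\mathrm{KL}(\bF'\|\bF)\le1/T$, where the divergence is between the laws of $(Z_{1,i}\wedge B)_{i\le K}$. These instances cannot be reliably told from $\bF$ in $T$ rounds, even if every arm receives the whole budget.

\begin{theorem}[Local lower bound]\label{thm:local}
Let $\bF\in\cC^K$ satisfy $\max_iF_i(B)\le3/4$ and $\Gamma_T(\bF)\ge10$. There are two instances in $\mathcal N_T(\bF)$ such that every algorithm has $\Reg\gtrsim\Gamma_T(\bF)$ on one of them. This holds even if all $Z_{t,i}$ are revealed after each round.
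\end{theorem}
Only the constants depend on the number $3/4$. The proof merges the arms into two groups and finds an interval on which their marginal gains nearly agree. It then flattens both gains there in two opposite ways that preserve concavity (Appendix~\ref{app:local}).

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Fix $B>0$ and any, possibly randomized, algorithm.
\begin{enumerate}
\item For each $\kappa\in(0,1]$, some $\bF\in\cC_\kappa^K$ gives $\Reg\gtrsim K\min\{\sqrt T,(T/\kappa)^{1/3}\}$. For $\kappa=1$, all thresholds can be taken to have the same known exponential law.
\item If $K\ge3$ and $T\ge K^3$, some instance with known $\mathrm{Exp}(1/B)$ thresholds and $p_i\in[1/4,3/4]$ gives $\Reg\gtrsim KT^{1/3}$.
\end{enumerate}
\end{theorem}
The instances in (ii) are smooth and strongly concave on $[0,B]$, uniformly in $T$. They are hard because most optimal shares are at most of order $BT^{-1/3}$, and small shares produce few observations. See Appendix~\ref{app:minimax}.

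\section{\WF\ Algorithm}\label{sec:algo}
\subsection{Estimation of $f_i$}
For a window $I=(a,b]$ with $0\le a<b$, define
\[
N_{t,i}(z)=\#\{s\le t:x_{s,i}\ge z\},\qquad
C_{t,i}(I)=\#\{s\le t:Z_{s,i}\in I,\ Z_{s,i}\le x_{s,i}\},\qquad
E_{t,i}(I)=\int_IN_{t,i}.
\]
So $C_{t,i}(I)$ counts the thresholds seen in $I$, and the \emph{exposure} $E_{t,i}(I)$ is the budget spent on $I$. Let $L=8\log(2KT)$. We call a density $g$ \emph{plausible} for arm $i$ after round $t$ if
\[
\Big|\sqrt{C_{t,i}(I)}-\sqrt{\textstyle\int_IN_{t,i}\,g}\,\Big|\le\sqrt L\qquad\text{for every window }I.
\]
The \emph{good event} $\cG$ is that $f_i$ is plausible for every arm $i$ after every round $t\le T$.

\begin{lemma}\label{lem:conc}
For any non-anticipating allocations, $\PP(\cG)\ge1-1/T$.
\end{lemma}
Appendix~\ref{app:conc} gives the proof. For $z>0$ define the index
\begin{equation}\label{eq:index}
U_{t,i}(z)=\min\Bigg\{\frac1z,\ \inf_{0\le a<b\le z}\frac{\big(\sqrt{C_{t-1,i}((a,b])}+\sqrt L\big)^2}{E_{t-1,i}((a,b])}\Bigg\},
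\end{equation}
where a zero denominator gives $+\infty$. It is non-increasing in $z$. If a curve in $\cC$ has density $g$, then $\int_IN_{t-1,i}\,g\ge g(z)E_{t-1,i}(I)$ for $I\subset(0,z]$. Hence $g\le U_{t,i}$ whenever $g$ is plausible after round $t-1$. To evaluate \eqref{eq:index}, it suffices to inspect the $\mathcal O(t^2)$ windows delimited by $0$, $z$ and the revealed thresholds.

\subsection{Algorithm}
\begin{algorithm}[h]
\caption{\WF\ (Water-Filling Upper Confidence Bound)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$.
\FOR{$t=1,\dots,T$}
\STATE Set $V_{t,i}=U_{t,i}$ for every arm $i$.
\STATE Water-fill with $(V_{t,i})_{i\le K}$ until the budget runs out. Call the allocation $\bx_t$ and its price $\nu_t$.
\STATE Record $\bx_t$ and the thresholds of the successful arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If the curves are known to lie in $\cM$, the variant \WFM\ replaces line 3 by
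\[
V_{t,i}(z)=\sup\{g(z):\ g\text{ is the density of a curve in }\cM\text{ and is plausible for arm $i$ after round }t-1\},
\]
with $\sup\emptyset=0$. This is a linear program over the mixing measure; we make no claim about its running time. For both algorithms, $V_{t,i}$ is non-increasing and $f_i\le V_{t,i}\le U_{t,i}$ on $\cG$. The analysis of \WF\ uses nothing else, so all its guarantees also hold for \WFM\ when $\bF\in\cM^K$.

\subsection{Regret Upper Bounds}
\begin{theorem}[Instance optimality]\label{thm:main}
For every $\bF\in\cC^K$, \WF\ satisfies
\[
\Reg\ \lesssim\ K\Lambda^3\;\Gamma_{T/(K\Lambda^3)}(\bF).
\]
Moreover, its regret is $\lesssim K\Lambda^3\,\Gamma_T(\bF)$ on every instance in $\mathcal N_T(\bF)$.
\end{theorem}
Under the hypotheses of Theorem~\ref{thm:local}, we conclude that
\[
\Gamma_T(\bF)\ \lesssim\ \inf_{\text{algorithms}}\ \sup_{\bF'\in\mathcal N_T(\bF)}\E_{\bF'}[\mathcal R_T]\ \lesssim\ K\Lambda^3\,\Gamma_T(\bF).
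\]
So, up to the factor $K\Lambda^3$, \WF\ matches an algorithm that is told the neighborhood and sees uncensored data. When $\Gamma_T(\bF)<10$, its regret is $\mathcal O(K\Lambda^3)$. Lemma~\ref{lem:Gamma} gives the following special cases.

\begin{corollary}\label{cor}
\WF\ has $\Reg\lesssim K\Lambda^2(T/\kappa)^{1/3}+K\Lambda^3$ on $\cC_\kappa^K$, for all $\kappa$ simultaneously. It has $\Reg\lesssim\sqrt{KT\,\OPT(B)\Lambda^3}+K\Lambda^3$ on $\cC^K$, and $\Reg\lesssim K\Lambda^3/\delta$ on linear instances with gap $\delta$. In particular, the minimax regret is $\widetilde\Theta(KT^{1/3})$ for exponential thresholds, for $\cM$ and for $\cD$, and it is $\widetilde\Theta(K\min\{\sqrt T,(T/\kappa)^{1/3}\})$ for $\cC_\kappa$.
\end{corollary}

The difficulty in Theorem~\ref{thm:main} is that an allocation may creep upward and enter unobserved territory in every round, so the usual sum of confidence widths is not controlled. We group the rounds by price instead. Within a group, the $k$-th largest allocation to an arm has survived a test based on $k$ samples. Logarithmically many groups suffice, because an excess of $\nu_t$ over $\nu^*$ itself contributes to the quantity being tested. The result is a self-bounding inequality whose solution is \eqref{eq:Gamma}. The full proof is in Appendix~\ref{app:main}.

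\begin{theorem}\label{thm:log}
Let $\bF\in\cM^K$. For all but at most $K$ values of $B$, \WFM\ satisfies $\Reg\le C\Lambda^9$, where $C$ depends only on $\bF$ and $B$.
\end{theorem}
The excluded budgets are those at which a new arm is about to enter the optimum, which is the situation exploited in Theorem~\ref{thm:minimax}(ii). Compared with the $\log^2T$ bound of~\cite{MFPSP}, the power of the logarithm is larger, but the family of thresholds is unknown and optimal shares may be zero. See Appendix~\ref{app:mix}.

\section{The Unknown Budget Model}\label{sec:unknown}
Now round $t$ has a budget $B_t\in[B_{\min},B_{\max}]$, with $B_{\min}>0$, which the learner discovers when it runs out. The budget may depend on the past but not on the current thresholds. As for \texttt{MG-UCB} in~\cite{MFPSP}, the learner may switch freely between arms and allocate in infinitesimal increments, and feedback is used from the next round on. The regret of round $t$ is $r_t=\OPT(B_t)-\Phi(\bx_t)$.

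Both algorithms run unchanged, and neither needs $B_{\min}$ or $B_{\max}$. We extend the notation by $\Lambda=\log(2KTB_{\max}/B_{\min})$.

\begin{theorem}\label{thm:budget}
\leavevmode
\begin{enumerate}
\item For $\bF\in\cC^K$ and arbitrary budgets, \WF\ has $\Reg\lesssim K\Lambda^2\sqrt T$.
\item For $\bF\in\cC_\kappa^K$ and budgets taking at most $m$ values, \WF\ has $\Reg\lesssim K\Lambda^{4/3}m^{2/3}(T/\kappa)^{1/3}$.
\item For $\bF\in\cC_\kappa^K$ and i.i.d.\ budgets of unknown law, \WF\ has $\Reg\lesssim K\Lambda^2(T/\kappa)^{1/3}$.
\item For $\bF\in\cM^K$ and arbitrary budgets, \WFM\ has $\Reg\lesssim K\Lambda^6T^{1/3}$.
\end{enumerate}
\end{theorem}
For (ii) and (iii), we show that rounds with large budgets explore enough for all later rounds with smaller ones (Appendix~\ref{app:budget}). For (iv), we show that a mixture of exponentials can be extrapolated slightly beyond the observed range (Appendix~\ref{app:mix}). The next theorem shows that this is impossible in $\cD$.

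\begin{theorem}\label{thm:order}
For every integer $1\le m\le T^{1/4}$ there is a non-decreasing budget sequence, with $m$ values and $B_{\max}\le2B_{\min}$, with the following property. Every algorithm, even one that knows the sequence, has $\Reg\gtrsim Km^{2/3}T^{1/3}$ for some $\bF\in\cD^K$. For $m=\lfloor T^{1/4}\rfloor$ the bound is $\Omega(K\sqrt T)$.
\end{theorem}
The proof is in Appendix~\ref{app:order}.

\begin{remark}
This loss is caused by censoring. If all thresholds are revealed, run \WF\ with $x_{s,i}$ replaced by $\infty$ in the definitions of $N$ and $C$. Lemmas~\ref{lem:basic} and~\ref{lem:test} then give $r_t\lesssim K(L/t)^{2/3}$ on $\cG$, for $\bF\in\cD^K$ and any budgets.
\end{remark}

\section{Conclusion and Future Directions}
Under diminishing returns and a constant budget, $\Gamma_T$ determines the regret instance by instance, up to a factor $K\Lambda^3$. For non-increasing hazard rates the worst case is $KT^{1/3}$, and knowing that the thresholds are exponential does not improve it. That knowledge does improve the worst case when budgets arrive in adversarial order.

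We have not determined the logarithmic factors, or the exact dependence on $K$ at each instance. Our results do not cover S-shaped curves, some of which~\cite{MFPSP} handle under a monotonicity assumption on the optimizer. Their questions about unknown budgets without switching and about cascading rewards are not addressed here.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Properties of the Model}\label{app:prelim}
\paragraph{Inclusions.}
A mixture of exponentials has a log-convex survival function by the Cauchy--Schwarz inequality, so $\cM\subset\cD$. Now let $G$ have density $g$, survival function $S$ and non-increasing hazard rate $h$. For $z<z'$ we have $S(z')\le S(z)e^{-h(z')(z'-z)}$, and so
\[
\frac1{g(z')}\ge\frac{1+h(z')(z'-z)}{S(z)h(z')}\ge\frac1{g(z)}+(z'-z).
\]
Dividing by $p\le1$ gives $\cD\subset\cC_1$. The named families have completely monotone densities, so they lie in $\cM$ by Bernstein's theorem.

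\paragraph{Gains and losses.}
For $\sum_ix_i=B$, put
\[
M(\bx)=\sum_i(x_i-x_i^*)_+=\sum_i(x_i^*-x_i)_+,\qquad
\phi_\pm(\bx)=\sum_i\big(\pm(F_i(x_i)-F_i(x_i^*))\big)_+ .
\]
Then $\Delta=\phi_--\phi_+$ and $d=\phi_-+\phi_+$. By \eqref{eq:wf},
\begin{equation}\label{eq:gain}
\phi_+\le\nu^*M\le\phi_-,\qquad d=2\phi_++\Delta\le2\nu^*M+\Delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:Gamma}]
Part (i) follows from $d\le2\,\OPT(B)$. For (iii), let arm $1$ be the best. Then $d\le2(1-x_1/B)\le2\Delta/\delta$.

For (ii), let $z>x_i^*$. From \eqref{eq:exp} and $f_i(x_i^*)\le\nu^*$ we get
\[
\nu^*-f_i(z)\ \ge\ \kappa f_i(z)\,\nu^*(z-x_i^*)\ \ge\ \kappa f_i(z)\big(F_i(z)-F_i(x_i^*)\big).
\]
Integrate over $(x_i^*,x_i)$ and sum over the arms with $x_i>x_i^*$. By Cauchy--Schwarz, $\Delta\ge\nu^*M-\phi_+\ge\kappa\phi_+^2/(2K)$. With $\gamma=(2Kn/\kappa)^{1/3}$ it follows that
\[
2\phi_+\le2\sqrt{2K\Delta/\kappa}\le\gamma\Delta+\frac{2K}{\kappa\gamma}=\gamma\Delta+\frac{\gamma^2}n .
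\]
Hence $d\le(1+\gamma)\Delta+\gamma^2/n$.
\end{proof}

\section{Proofs of the Lower Bounds}
We use the chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\paragraph{Step 1: Reduction to two groups.}
Let $\gamma=\Gamma_T/2\ge5$ and $\nu=\nu^*$. By \eqref{eq:Gamma} and \eqref{eq:gain}, some $\bx$ satisfies
\begin{equation}\label{eq:viol}
\gamma\Delta(\bx)+\gamma^2/T<2\nu M(\bx)+\Delta(\bx).
\end{equation}
In particular $\nu>0$ and $M(\bx)>0$. So $S=\{i:x_i>x_i^*\}$ and its complement are nonempty.

Let $a(s)$ be the marginal gain when the arms of $S$ are water-filled up to total $s$. Equivalently, $a$ is the non-increasing rearrangement of the pooled densities $(f_i)_{i\in S}$. Let $b(s)$ be the marginal gain of $S^c$ at total $B-s$. The best reward among allocations that give $s$ to $S$ is
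\[
\Psi(s)=\int_0^sa+\int_s^Bb .
\]
Put $s^*=\sum_{i\in S}x_i^*$. Then $a\ge\nu\ge b$ to the left of $s^*$, and $a\le\nu\le b$ to its right. Thus $|a-b|$ is non-increasing before $s^*$ and non-decreasing after it.

\paragraph{Step 2: The critical interval.}
Let $c_0=1/2560$ and $h(\theta)=c_0/(T\nu\theta^2)$. As $h$ decreases continuously from $\infty$ to $0$, there is $\theta>0$ with
\[
\big|\{s\in(0,B):|a-b|<\theta\nu\}\big|\ \le\ h(\theta)\ \le\ \big|\{s\in(0,B):|a-b|\le\theta\nu\}\big| .
\]
Write $h=h(\theta)$. We can therefore choose $I=(s_1,s_2)\subset(0,B)$ of length $h$, with $s_1\le s^*\le s_2$, such that almost everywhere $|a-b|\le\theta\nu$ on $I$ and $|a-b|\ge\theta\nu$ on $(0,B)\setminus I$.

Now $\Delta(\bx)\ge\Psi(s^*)-\Psi(s^*+M(\bx))\ge\theta\nu(M(\bx)-h)$. Substituting in \eqref{eq:viol} gives
\[
\gamma\Delta(\bx)+\frac{\gamma^2}T<\Big(1+\frac2\theta\Big)\Delta(\bx)+\frac{2c_0}{T\theta^2}.
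\]
This forces $\gamma<1+2/\theta$. Hence $1/\theta\ge\Gamma_T/5\ge2$.

\paragraph{Step 3: The alternatives.}
Use the conventions $a(0^-)=b(B^+)=\infty$. We have $a(s_1^-)\ge\nu\ge b(s_1^-)$ with a gap of at least $\theta\nu$, and symmetrically at $s_2^+$. So there are constants with
\begin{align*}
b(s_1^-)\le b^+\le\nu\le a^+\le a(s_1^-),&\qquad a^+-b^+=\theta\nu,\\
a(s_2^+)\le a^-\le\nu\le b^-\le b(s_2^+),&\qquad b^--a^-=\theta\nu .
\end{align*}
As $s$ runs through $I$, the share of arm $i$ runs through an interval $I_i\subset[0,B]$ of length $h_i$, and $\sum_ih_i=2h$. Define $f_i^\pm$ from $f_i$ as follows. On $I_i$, replace it by $a^\pm$ if $i\in S$ and by $b^\pm$ otherwise. Beyond $B$, set it to zero.

For $i\in S$, the density $f_i$ is at least $a(s_1^-)$ to the left of $I_i$ and at most $a(s_2^+)$ to its right. So $f_i^\pm$ is non-increasing, and the same holds for $i\notin S$. The rearranged densities on $(0,B)$ change only on $I$, where they become $a^\pm$ and $b^\pm$.

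On $I_i$ we have $f_i\ge\nu/2$ and $|f_i^\pm-f_i|\le2\theta\nu$. In particular $\nu h_i\le2$. The change $m_i$ in $F_i(B)$ therefore satisfies $m_i^2\le8\theta^2\nu h_i\le8c_0<1/16$, and so $\bF^\pm\in\cC^K$. The atom of $Z_{1,i}\wedge B$ at $B$ has mass at least $1/4$ under $\bF$. Hence
\[
\mathrm{KL}(\bF^\pm\|\bF)\le\sum_i\big(8\theta^2\nu h_i+4m_i^2\big)\le80\,\theta^2\nu h=\frac1{32T}.
\]
Thus $\bF^\pm\in\mathcal N_T(\bF)$. Under $\bF^\pm$, the variable $Z_{t,i}\wedge B$ determines $Z_{t,i}$. By Pinsker's inequality and the triangle inequality through $\bF$, the two uncensored histories are within total variation $1/4$.

\paragraph{Step 4: Regret.}
Under $\bF^+$, the function $\Psi$ is non-decreasing up to $s_1$ and has slope $\theta\nu$ on $I$. So a round with $\sum_{i\in S}x_{t,i}\le(s_1+s_2)/2$ loses at least $\theta\nu h/2$. Under $\bF^-$, a round with the reverse inequality loses at least as much. The two expected regrets thus sum to at least $\frac34T\theta\nu h/2=3c_0/(8\theta)\gtrsim\Gamma_T$. \qed

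\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
The following observation is used here and in the next proof. Suppose that $y_i$ maximizes $F_i(z)-\nu z$ for each $i$, where $\nu\ge0$ and $\sum_iy_i=B$. Then every feasible $\bx$ satisfies
\begin{equation}\label{eq:lag}
\OPT(B)-\Phi(\bx)\ \ge\ \sum_i\int_{y_i}^{x_i}(\nu-f_i),
\end{equation}
and each term is non-negative. If moreover $y_i<1$, $f_i(y_i)=\nu$ and $-f_i'\ge\alpha$ on $(0,1)$, then the $i$-th term is at least $\frac\alpha2(x_i\wedge1-y_i)^2$.

\paragraph{Instances.}
The classes are invariant under rescaling of the resource, so we may choose $B$. They are nested, so we may assume $\kappa\ge T^{-1/2}$. Put $y=\frac14(\kappa^2T)^{-1/3}\le\frac14$. Let $g(z)=e^{-\kappa z}$, truncated to zero for $z\ge1$ when $\kappa<1$. Its integral satisfies $G(z)\le z\wedge1$.

Form $P=\lfloor K/2\rfloor$ pairs of arms. In each pair, independently and uniformly at random, one arm is \emph{high}, with curve $p^+G$, and the other is \emph{low}, with curve $p^-G$. Here
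\[
p^-=\tfrac14,\qquad p^+=\tfrac14e^{\kappa y}\le\tfrac13,\qquad p^+-p^-\le\kappa y/3 .
\]
A leftover arm is low. All curves lie in $\cC_\kappa$. Take $B=Py$. Then \eqref{eq:lag} applies with $\nu=1/4$ and $\alpha=\kappa/11$, where $y_i=y$ for high arms and $y_i=0$ for low arms. So each pair contributes at least $\kappa W/22$ to the regret, where
\[
W=\sum_{t\le T}\ \sum_{i\in\text{pair}}(x_{t,i}\wedge1-y_i)^2 .
\]

\paragraph{Change of measure.}
Fix a pair and the labels in all other pairs. Let $\E$ and $\E'$ refer to its two labelings. We claim that $\E W+\E'W\ge Ty^2/8$.

We may assume $\E W\le Ty^2$. Cauchy--Schwarz then gives $\E\sum_t\sum_{i\in\text{pair}}x_{t,i}\wedge1\le3Ty$. Given a success, the law of the revealed threshold does not depend on the label. So the divergence of one observation at allocation $z$ is that between Bernoulli laws of means $p^\pm G(z)$. In either direction it is at most $6(p^+-p^-)^2G(z)\le\frac23\kappa^2y^2(z\wedge1)$. The divergence between the histories is therefore at most $2\kappa^2y^3T=1/32$, and their total variation distance is at most $1/8$.

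Consider the event that the first arm of the pair gets at most $y/2$ in round $t$. It adds at least $y^2/4$ to $W$ under one labeling, and its complement does so under the other. Hence $\E W+\E'W\ge\frac78Ty^2/4$, which proves the claim.

Averaging over labels gives $\Reg\gtrsim P\kappa Ty^2\gtrsim K(T/\kappa)^{1/3}$. This proves (i).

\paragraph{Fixed parameter set.}
For (ii), take $\kappa=1$, $B=1$ and $P=\lfloor(K-1)/2\rfloor$. Then $Py\le1/8$. Add one arm with activation probability $\frac14e^{1-Py}\in[\frac14,\frac34]$. At price $1/4$ it takes the share $1-Py$. So \eqref{eq:lag} still applies, and the argument above is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}
\paragraph{Instances.}
Let $n=\lfloor T/m\rfloor\ge m^3$ and $w=\frac12n^{-1/3}\le\frac1{2m}$. Block $j\le m$ is $(e_j,e_j+w]\subset(\frac12,1]$, where $e_j=\frac12+(j-1)w$. Let $\psi_j$ be continuous and zero outside block $j$, with slope $1/24$ on its first and last quarters and slope $-1/24$ in between. Then $\int\psi_j=0$, and $\psi_j$ peaks at $c_j=e_j+w/4$ with height $w/96$.

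Form $P=\lfloor K/2\rfloor$ pairs, give a leftover arm the zero curve, and draw $\omega\in\{\pm1\}^{P\times m}$ uniformly. On $[0,1]$, the two arms of pair $k$ have densities
\[
\frac{2-z}8\pm\sum_j\omega_{kj}\psi_j(z).
\]
Beyond $1$ the hazard rate is kept constant. On $[0,1]$ we have $\frac18\le f\le\frac14$, $-f'\ge\frac1{12}$ and $1-F\ge\frac{13}{16}$. Thus $-f'(1-F)\ge f^2$, which means that the hazard rate is non-increasing. The sign $\omega_{kj}$ affects the densities only in block $j$.

Phase $j$ consists of $n$ rounds with budget $2Pc_j\in[P,2P]$. Any remaining rounds repeat the last budget. In phase $j$, \eqref{eq:lag} applies with $\nu=(2-c_j)/8$ and $\alpha=1/12$, and the arms of pair $k$ have $y_i=c_j\pm\omega_{kj}w/16$.

\paragraph{Two sources of regret.}
Let $A_{kj}$ count the rounds of phase $j$ in which the first arm of pair $k$ is on the wrong side of $c_j$. This means a share at most $c_j$ if $\omega_{kj}=1$, and above $c_j$ otherwise. Each such round costs $\gtrsim w^2$ on that arm.

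Let $H_{kj}$ count the allocations above $e_j$ made to the arms of pair $k$ before phase $j$. An allocation that passes the left ends of $q\ge1$ future blocks has $x_i\wedge1-y_i\ge qw/2$, so it costs at least $qw^2/96$. Therefore
\[
\mathcal R_T\gtrsim w^2\sum_{k,j}(A_{kj}+H_{kj}).
\]

\paragraph{Change of measure.}
Flip the sign $\omega_{kj}$. An observation of an arm of pair $k$ keeps its law if the allocation is at most $e_j$. Otherwise its divergence is at most $\int(2\psi_j)^2/f\le w^3/288$. Up to the end of phase $j$, the histories thus have divergence at most $(2n+\E_\omega H_{kj})/(2304\,n)$. The expectations of $A_{kj}$ under the two signs sum to at least $n(1-\mathrm{TV})$.

Let $\bar A$ and $\bar H$ be the averages of $\E_\omega A_{kj}$ and $\E_\omega H_{kj}$ over $\omega$, $k$ and $j$. By Jensen's inequality,
\[
\bar A\ge\frac n2\Big(1-\sqrt{(2n+\bar H)/(4608\,n)}\Big).
\]
So either $\bar H\ge n$ or $\bar A\ge n/4$. In both cases the average regret is $\gtrsim Pmnw^2\gtrsim Km^{2/3}T^{1/3}$. \qed

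\section{Concentration Inequality: Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Fix an arm and a window $I$. Write $C_t=C_{t,i}(I)$ and $A_t=\int_IN_{t,i}f_i$. The increments of $C_t$ are Bernoulli variables whose conditional means are the increments of $A_t$. Hence $\exp(\vartheta C_t-(e^\vartheta-1)A_t)$ is a non-negative supermartingale for each real $\vartheta$.

For $k,\alpha>0$ and $e^\vartheta=\sqrt{k/\alpha}$, the inequality $\vartheta\ge1-e^{-\vartheta}$ gives
\[
\vartheta k-(e^\vartheta-1)\alpha\ \ge\ (\sqrt k-\sqrt\alpha)^2 .
\]
By Ville's maximal inequality, each of the events
\[
\{\exists t:\ C_t=k,\ \sqrt{A_t}<\sqrt k-\sqrt u\},\qquad\{\exists t:\ C_t=k,\ \sqrt{A_t}>\sqrt k+\sqrt u\}
\]
has probability at most $e^{-u}$. For $k=0$, let $\vartheta\to-\infty$. Summing over $k\le T$, we have $|\sqrt{C_t}-\sqrt{A_t}|\le\sqrt u$ for all $t\le T$, except with probability $2(T+1)e^{-u}$.

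Since $F_i$ is continuous, $(0,\infty)$ splits into at most $T$ intervals of $F_i$-mass at most $1/T$. Apply the bound to all arms and to the at most $T^2$ unions of consecutive intervals, with $u=\log(4KT^4)$. The total failure probability is at most $1/T$.

Any window lies between an inner union, possibly empty, and an outer union, whose values of $A_t$ differ by at most $2$. Both $C_t$ and $A_t$ are monotone in the window. So $|\sqrt{C_t}-\sqrt{A_t}|\le\sqrt u+\sqrt2\le\sqrt L$ for every window. \qed

\section{How to Get Instance-Optimal Regret}\label{app:main}
The complement of $\cG$ contributes at most $K$ to the expected regret, so \emph{from now on we work on $\cG$}. The first subsection allows arbitrary budgets.

\subsection{Consequences of optimism}
By \eqref{eq:wf} and right-continuity, $f_i(x_{t,i})\le\nu_t$ and $\nu_tx_{t,i}\le1$. Define the \emph{overspending} of arm $i$ at price $\pi$ by
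\[
D_i(x,\pi)=\int_0^x(\pi-f_i)_+ .
\]

\begin{lemma}\label{lem:basic}
We have $r_t\le\sum_iD_i(x_{t,i},\nu_t)$. Moreover, for $0\le\pi\le\nu_t$ and $0\le a<b\le x_{t,i}$,
\begin{equation}\label{eq:exposure}
(\pi-f_i(a))_+^2\;E_{t,i}((a,b])\ \le\ 17L\pi .
\end{equation}
\end{lemma}
\begin{proof}
Since $f_i\le\nu_t$ beyond $x_{t,i}$, every $z\ge0$ satisfies $F_i(z)-F_i(x_{t,i})\le\nu_t(z-x_{t,i})+D_i(x_{t,i},\nu_t)$. Summing over the coordinates of an optimal allocation proves the first claim.

For the second, assume $f_i(a)<\pi$. Let $a<b'<b$, and let $C$ and $E$ be the count and the exposure of $(a,b']$ after round $t-1$. As $U_{t,i}(b')\ge\pi$,
\[
\sqrt{\pi E}\le\sqrt C+\sqrt L\le\sqrt{f_i(a)E}+2\sqrt L .
\]
Hence $(\pi-f_i(a))^2E\le4L\big(\sqrt\pi+\sqrt{f_i(a)}\big)^2\le16L\pi$. Let $b'\uparrow b$. Round $t$ adds $b-a$ to the exposure, and $\pi^2(b-a)\le\pi$.
\end{proof}

We say that $(b,\pi)$ is \emph{$k$-tested} on arm $i$ if some round $t$ has $x_{t,i}\ge b$, $\nu_t\ge\pi$ and $N_{t,i}(b)\ge k$.

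\begin{lemma}\label{lem:test}
\leavevmode
\begin{enumerate}
\item Take any set of rounds with $\nu_t\ge\pi$, and let $b$ be the $k$-th largest allocation to arm $i$ among them. Then $(b,\pi)$ is $k$-tested.
\item If $(b,\pi)$ is $k$-tested and $0\le c\le b$, then $\int_c^b(\pi-f_i)_+\le9\sqrt{L\pi(b-c)/k}$.
\item If $(b,\pi)$ is $k$-tested and $F_i\in\cC_\kappa$, then $D_i(b,\pi)\lesssim\kappa^{-1/3}(L/k)^{2/3}$.
\item Let $F_i\in\cC_\kappa$. Over any $n$ rounds with prices $0\le\pi_t\le\nu_t$ that take at most $q$ values, $\sum_tD_i(x_{t,i},\pi_t)\lesssim(qL)^{2/3}(n/\kappa)^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use the latest of the $k$ rounds with the largest allocations.

(ii) In the witnessing round, $E_{t,i}((a,b])\ge k(b-a)$. So \eqref{eq:exposure} gives
\begin{equation}\label{eq:point}
(\pi-f_i(a))_+^2\le\frac{17L\pi}{k(b-a)}\qquad(0\le a<b).
\end{equation}
Take square roots and integrate over $a\in(c,b)$.

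(iii) Let $y=\inf\{z:f_i(z)\le\pi\}$. We may assume $\pi>0$ and $y<b$. Put $W=\pi(b-y)\le1$. At $a=(y+b)/2$, \eqref{eq:exp} gives $\pi/f_i(a)\ge1+\kappa W/2$, and so $\pi-f_i(a)\ge\pi\kappa W/3$. Then \eqref{eq:point} yields $W^3\lesssim L/(\kappa^2k)$. By (ii) with $c=y$, we have $D_i(b,\pi)\le9\sqrt{LW/k}$, and the claim follows.

(iv) For $q=1$, sum (iii) over the ranks $k\le n$, using (i). The general case follows from the concavity of $n\mapsto n^{1/3}$.
\end{proof}

\paragraph{Rounding prices.}
Fix a budget $\bar B\in[B_{\min},B_{\max}]$. Let $\bar\bx$ and $\bar\nu$ be the allocation and price given by water-filling the true densities at $\bar B$. Since $V_{t,i}\ge f_i$, every round with $B_t\le\bar B$ has $\nu_t\ge\bar\nu$.

Put $\varepsilon=1/(TB_{\max})$. Whenever $\nu_t\ge\bar\nu$, let $\pi_t$ be the largest element of $\{\bar\nu\}\cup\{\bar\nu+2^j\varepsilon:j=0,1,\dots\}$ that is at most $\nu_t$. Then
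\begin{equation}\label{eq:round}
\nu_t-\pi_t\le\pi_t-\bar\nu+\varepsilon .
\end{equation}
Because $\nu_t\le K/B_{\min}$, the rounded price $\pi_t$ takes $\mathcal O(\Lambda)$ values.

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Self-bounding inequality.}
Round the prices with $\bar B=B$, so that $\bar\nu=\nu^*$. Write $M_t=M(\bx_t)$ and
\[
\tilde r_t=\pi_tM_t-\phi_+(\bx_t)=\sum_{i:\,x_{t,i}>x_i^*}\int_{x_i^*}^{x_{t,i}}(\pi_t-f_i),\qquad\tilde R=\sum_t\tilde r_t .
\]
By \eqref{eq:gain}, $\tilde r_t\ge(\pi_t-\nu^*)M_t$. Also $\phi_-(\bx_t)\le\nu_tM_t$, because $f_i\le\nu_t$ beyond $x_{t,i}$. With \eqref{eq:round} this gives
\[
r_t\le\tilde r_t+(\nu_t-\pi_t)M_t\le2\tilde r_t+1/T,\qquad\text{so}\qquad\mathcal R_T\le2\tilde R+1 .
\]

Let $k_{t,i}$ be the rank of $x_{t,i}$, from the top, among the rounds with the same rounded price. Ties are broken arbitrarily. There are $\mathcal O(\Lambda)$ such groups, so $\sum_{t,i}1/k_{t,i}\lesssim K\Lambda^2$. Put $A=K\Lambda^3$. Lemma~\ref{lem:test}(i)--(ii) and Cauchy--Schwarz give
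\[
\tilde R\le9\sum_{t,i}\sqrt{\frac{L\pi_t(x_{t,i}-x_i^*)_+}{k_{t,i}}}\lesssim\sqrt{A\sum_t\pi_tM_t}.
\]
Let $\gamma=\Gamma_{T/A}(\bF)$. By \eqref{eq:Gamma},
\[
\pi_tM_t\le\tilde r_t+d(\bx_t)\le\tilde r_t+\gamma r_t+\gamma^2A/T .
\]
Summing over $t$ and using $A,\gamma\ge1$, we find $\tilde R^2\lesssim A\gamma\tilde R+A^2\gamma^2$. Hence $\tilde R\lesssim A\gamma$, which proves the first claim.

\paragraph{Stability on the neighborhood.}
Let $\bF'\in\mathcal N_T(\bF)$, mark its quantities with a prime, and now put $\gamma=\Gamma_T(\bF)$. It suffices to show that $\Gamma_T(\bF')\lesssim\gamma$.

Recall that $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. For any intervals $I_i\subset[0,B]$, the triangle inequality in $L^2$ therefore gives
\begin{equation}\label{eq:hell}
\Big|\sqrt{\textstyle\sum_i\int_{I_i}dF_i'}-\sqrt{\textstyle\sum_i\int_{I_i}dF_i}\,\Big|\le T^{-1/2}.
\end{equation}
Apply this to the intervals between $x_i$ and $x_i^*$, separately for the two signs of $x_i-x_i^*$. By \eqref{eq:Gamma},
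\[
|\Phi'(\bx^*)-\Phi'(\bx)-\Delta(\bx)|\le4\sqrt{d(\bx)/T}+2/T\le\Delta(\bx)/2+14\gamma/T .
\]
Thus $\Delta(\bx)\le2\Delta'(\bx)+28\gamma/T$. Using \eqref{eq:hell} again,
\[
\sum_i|F_i'(x_i)-F_i'(x_i^*)|\le2d(\bx)+2/T\lesssim\gamma\Delta'(\bx)+\gamma^2/T .
\]
Apply this to $\bx$ and to the optimum of $\bF'$, and add. We obtain $d'(\bx)\lesssim\gamma\Delta'(\bx)+\gamma^2/T$, as required. \qed

\section{Unknown Budget}\label{app:budget}
\subsection{Proof of Theorem~\ref{thm:budget}(i)}
Fix an arm and a round, and write $x=x_{t,i}$. For $a<x$ and $z=(a+x)/2$, we have $E_{t,i}((a,x])\ge(x-z)N_{t,i}(z)$. The range $a>x-x/T$ contributes at most $1/T$ to $D_i(x,\nu_t)$. On the rest, use \eqref{eq:exposure} and then Cauchy--Schwarz:
\[
D_i(x,\nu_t)\le\frac1T+2\int_{x/2}^{x-x/(2T)}\sqrt{\frac{17L\nu_t}{(x-z)N_{t,i}(z)}}\,dz
\lesssim\frac1T+\Big(L\log T\int_0^x\frac{\nu_t\,dz}{N_{t,i}(z)}\Big)^{1/2}.
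\]
In the last integral, $\nu_t\le\min\{1/z,K/B_{\min}\}$. This function has integral $\mathcal O(\Lambda)$ over $(0,B_{\max})$. For each $z$ we also have $\sum_{t:\,x_{t,i}\ge z}1/N_{t,i}(z)\le1+\log T$. Cauchy--Schwarz over $t$ now gives $\sum_tD_i(x_{t,i},\nu_t)\lesssim\Lambda^2\sqrt T$. Sum over the arms and apply Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:budget}(ii) and (iii)}
\begin{lemma}\label{lem:ref}
Let $\bF\in\cC_\kappa^K$, and take any $m$ reference budgets in $[B_{\min},B_{\max}]$. Let $\bar B_t$ be the least of them that is at least $B_t$, and let $n_t=\#\{s<t:B_s\ge\bar B_t\}$. Put $n_t=0$ if $\bar B_t$ does not exist. Then
\[
\mathcal R_T\lesssim K\Lambda^{4/3}\kappa^{-1/3}\Big(m^{2/3}T^{1/3}+\sum_t(1+n_t)^{-2/3}\Big).
\]
\end{lemma}
\begin{proof}
Rounds with $n_t=0$ cost at most $K$. Fix a round $t$ with $n=n_t\ge1$, and round prices with $\bar B=\bar B_t$. Let
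\[
H_i(z)=\int_z^\infty(f_i-\bar\nu)_+ .
\]
This function is non-increasing and vanishes for $z\ge\bar x_i$.

\emph{Large budgets explore.} Let $s$ be one of the $n$ earlier rounds with $B_s\ge\bar B$. If $\nu_s<\bar\nu$, then $H_i(x_{s,i})=0$ for all $i$. Otherwise, using first $B_s\ge\bar B$ and then \eqref{eq:round},
\[
\sum_iH_i(x_{s,i})\le(\nu_s-\bar\nu)\sum_i(\bar x_i-x_{s,i})_+\le(\nu_s-\bar\nu)\sum_i(x_{s,i}-\bar x_i)_+\le2\sum_iD_i(x_{s,i},\pi_s)+\frac1T .
\]
The last step uses $f_i\le\bar\nu$ beyond $\bar x_i$. Let $z_i$ be a median of these $n$ allocations to arm $i$. At least $n/2$ of them are at most $z_i$. So Lemma~\ref{lem:test}(iv) gives
\begin{equation}\label{eq:median}
\sum_iH_i(z_i)\le\frac2n\sum_s\sum_iH_i(x_{s,i})\lesssim K\Lambda^{4/3}\kappa^{-1/3}n^{-2/3}.
\end{equation}

\emph{The current round.} By \eqref{eq:round}, $(\nu_t-f_i)_+\le2(\pi_t-f_i)_++(f_i-\bar\nu)_++\varepsilon$. We use this beyond $z_i$ only:
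\[
D_i(x_{t,i},\nu_t)\le D_i(x_{t,i}\wedge z_i,\nu_t)+2D_i(x_{t,i},\pi_t)+H_i(z_i)+\varepsilon x_{t,i}.
\]
At least $n/2$ earlier allocations reach $z_i$, so $(x_{t,i}\wedge z_i,\nu_t)$ is $(n/2)$-tested. Lemma~\ref{lem:basic}, Lemma~\ref{lem:test}(iii) and \eqref{eq:median} now give
\[
r_t\lesssim K\Lambda^{4/3}\kappa^{-1/3}n_t^{-2/3}+\sum_iD_i(x_{t,i},\pi_t).
\]
As $t$ varies, $\pi_t$ takes $\mathcal O(m\Lambda)$ values. Sum over $t$ and apply Lemma~\ref{lem:test}(iv).
\end{proof}

For (ii), take the budget values themselves as references. At the $k$-th occurrence of a value, $1+n_t\ge k$. Hence $\sum_t(1+n_t)^{-2/3}\le3m^{2/3}T^{1/3}$.

For (iii), take quantiles $\beta_1\le\dots\le\beta_m$ with $m=\lceil\log_2T\rceil$ and $\PP(B_1>\beta_j)\le2^{-j}\le\PP(B_1\ge\beta_j)$. With probability at most $1/T$, the budget $B_t$ exceeds all of them. The least index with $\beta_j\ge B_t$ equals $j$ with probability at most $2^{1-j}$. Given this event, $n_t$ is binomial with $t-1$ trials and parameter at least $2^{-j}$, so $(1+n_t)^{-1}$ has conditional mean at most $2^j/t$. By Jensen's inequality,
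\[
\E(1+n_t)^{-2/3}\le\frac1T+\sum_j2^{1-j}(2^j/t)^{2/3}\lesssim t^{-2/3}.
\]
Lemma~\ref{lem:ref} with $m\lesssim\Lambda$ completes the proof. \qed

\section{Mixtures of Exponentials}\label{app:mix}
Here $\bF\in\cM^K$ and the algorithm is \WFM. Define
\[
\theta_{t,i}=1-f_i(x_{t,i})/\nu_t\in[0,1],\qquad Q_{t,i}=\theta_{t,i}^2\,\nu_tx_{t,i}\le1,
\]
with both set to zero if $\nu_t=0$. We use Markov's inequality for polynomials~\cite{DL}: if $P$ has degree at most $q$ and $I$ is a compact interval, then $\max_I|P'|\le2q^2|I|^{-1}\max_I|P|$.

\begin{lemma}\label{lem:mix}
For arbitrary budgets and every arm $i$, $\sum_tQ_{t,i}\lesssim\Lambda^9$.
\end{lemma}
\begin{proof}
Let $q=\lceil L\rceil$ and $\eta=1/(8q^3)$. Fix a round with $x=x_{t,i}>0$ and $\nu=\nu_t>0$, and drop the indices. We first show that
\begin{equation}\label{eq:extra}
Q\lesssim s:=\frac{L}{\eta n},\qquad\text{where }n=N_{t,i}((1-\eta)x).
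\end{equation}
This is trivial for $n=1$. So assume $n\ge2$, in which case $N_{t-1,i}\ge n/2$ on $(0,(1-\eta)x]$.

\emph{Polynomial approximation.} Let $I=[x-x/q,\,x]$ and $\tau=1/(Tx)$. Note that $qe^{1-q}\le1/T$. For $\lambda>q/x$ and $z\in I$, we have $\lambda e^{-\lambda z}\le(q/x)e^{1-q}\le\tau$. For $\lambda\le q/x$ we have $\lambda|I|\le1$. The Taylor polynomial of degree $q$ at $x$ then approximates $\lambda e^{-\lambda z}$ on $I$ within $(q/x)/(q+1)!\le\tau$.

Let $g$ be the density of a curve in $\cM$ that is plausible after round $t-1$. Integrating over the two mixing measures gives a polynomial $P$ of degree at most $q$ with $|g-f-P|\le2\tau$ on $I$. The same split of $\lambda$ shows that $f\le\bar f:=ef(x)+\tau$ on $I$.

\emph{Extrapolation.} Cut $I$ into $8q^2$ windows of length $\eta x$. Each window except the last has exposure $E\ge E_0:=n\eta x/2$ after round $t-1$. Since $f$ and $g$ are both plausible, on such a window
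\[
\Big|\int N_{t-1,i}\,(g-f)\Big|\le4\sqrt{L\bar fE}+4L .
\]
By the mean value theorem, its closure contains a point where $|g-f|\le\xi:=4\sqrt{L\bar f/E_0}+4L/E_0$. Every point of $I$ is within $2\eta x=|I|/(4q^2)$ of such a point. Markov's inequality gives $\max_I|P|\le\xi+2\tau+\frac12\max_I|P|$. Hence $|g-f|\le2\xi+6\tau$ on $I$.

Taking the supremum over $g$, we get $\nu\le V_{t,i}(z)\le f(z)+2\xi+6\tau$ for $z\in I$ with $z<x$. Let $z\uparrow x$ and multiply by $x$. As $f(x)\le\nu$ and $x\tau\le s$, this gives $\theta\nu x\lesssim\sqrt{s\nu x}+s$. Multiplying by $\theta\le1$ gives $Q\lesssim\sqrt{sQ}+s$, which proves \eqref{eq:extra}.

\emph{Summation.} Rounds with $x_{t,i}\le B_{\min}/(KT)$ have $Q_{t,i}\le1/T$. The other allocations lie in $\mathcal O(\Lambda/\eta)$ intervals of the form $((1-\eta)^{j+1}B_{\max},(1-\eta)^jB_{\max}]$. At the $k$-th visit to one of these intervals, $n\ge k$. So $\sum_tQ_{t,i}\lesssim1+(\Lambda/\eta)(L/\eta)(1+\log T)\lesssim\Lambda^9$.
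\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}(iv)}
Drop the indices again and assume $\nu>0$. Let $y=\inf\{z:f(z)\le\nu\}\le x$ and $W=\nu(x-y)\le\nu x\le1$. Since $\cM\subset\cC_1$, \eqref{eq:exp} gives $\theta\ge W/(1+W)\ge W/2$. Therefore
\[
D(x,\nu)^3\le\theta^3W^3\le2\theta^4(\nu x)^2=2Q^2 .
\]
By H\"older's inequality and Lemma~\ref{lem:mix},
\[
\sum_tD_i(x_{t,i},\nu_t)\lesssim T^{1/3}\Big(\sum_tQ_{t,i}\Big)^{2/3}\lesssim\Lambda^6T^{1/3}.
\]
Sum over the arms and apply Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:log}}
We may assume that some curve is nonzero. Each nonzero $f_i$ is positive, continuous and strictly decreasing on $(0,\infty)$. Let $y_i(\nu)=|\{f_i>\nu\}|$ and $Y=\sum_iy_i$. Then $\nu^*>0$ and $Y(\nu^*)=B$, and $Y(\nu)<B$ for $\nu>\nu^*$.

Exclude the at most $K$ budgets of the form $Y(f_i(0))$. Then $f_i(0)\ne\nu^*$ for all $i$. Choose $\nu^*<\nu'<\nu''$ such that no $f_i(0)$ lies in $[\nu^*,\nu'']$. By Lemma~\ref{lem:mix}, it suffices to show that $r_t\le C\sum_iQ_{t,i}$, with $C$ depending only on $\bF$ and $B$. Recall that $\nu_t\ge\nu^*$.

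\emph{Case $\nu_t\ge\nu''$.} Some arm has $x_{t,i}\ge y_i(\nu')+(B-Y(\nu'))/K$. For this arm,
\[
Q_{t,i}\ge(1-\nu'/\nu'')^2\,\nu''\,(B-Y(\nu'))/K,
\]
which is a positive constant. The claim follows from $r_t\le K$.

\emph{Case $\nu_t<\nu''$.} We bound each term in Lemma~\ref{lem:basic}. If $f_i(0)<\nu^*$, then $\theta_{t,i}\ge1-f_i(0)/\nu^*>0$, and
\[
D_i(x_{t,i},\nu_t)\le\theta_{t,i}\nu_tx_{t,i}\le\frac{Q_{t,i}}{1-f_i(0)/\nu^*}.
\]
If $f_i(0)>\nu''$, then $x_{t,i}\ge y_i(\nu'')>0$. Moreover $-f_i'\ge\alpha_i:=-f_i'(B)>0$ on $(0,B]$, because $f_i$ is convex. Thus $\nu_t-f_i(z)\le\theta_{t,i}\nu_t-\alpha_i(x_{t,i}-z)$ for $z\le x_{t,i}$, and
\[
D_i(x_{t,i},\nu_t)\le\frac{(\theta_{t,i}\nu_t)^2}{2\alpha_i}\le\frac{\nu''}{2\alpha_i\,y_i(\nu'')}\,Q_{t,i}.
\]
Summing over the arms proves the claim. \qed

\end{document}
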